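# Do the support vectors decide a truncated loss SVM? A one-third rule with the truncated squared hinge loss at the threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; Support vectors; Sample compression; Cube root asymptotics

**Abstract.** A convex support vector machine (SVM) keeps its solution when it is retrained on its support vectors. We ask whether this survives truncation of the loss. Consider smooth noisy data with a linear Bayes boundary, a fixed dimension and a fixed penalty parameter. We prove that the smallest training subset on which the global minimizer stays globally optimal is asymptotically $\max\{1,3A\}$ times as large as the set of support vectors, where $A$ is the area under the loss across the margin. The truncated squared hinge loss has $A=1/3$ and lies exactly at the threshold. For this loss, retraining on the support vectors reproduces the classifier with a probability whose limit is strictly between 0 and 1. Otherwise the retrained classifier gives almost all support vectors the same label. We find a simple test that separates the two outcomes, and the limit law of the number of additional samples needed.

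## 1. Introduction

Let $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]:=\{1,\dots,m\}$, be a training set. For $S\subseteq[m]$, the soft-margin SVM trained on $S$ minimizes

$$\Phi_S(f):=\frac{\|w\|^2}{2\eta}+\sum_{i\in S}k(y_if(x_i))\tag{1}$$

over affine functions $f(x)=\langle w,x\rangle+b$. Here $\eta>0$, and $k$ is the loss written as a function of the margin. Wang, Li and Wang [1] studied the truncated squared hinge loss

$$k_{ts}(z):=\min\{1,[1-z]_+^2\},\qquad [t]_+:=\max\{t,0\},\tag{2}$$

and called the model $L_{ts}$-SVM. Their working set algorithm is motivated by the principle that the support vectors decide the hyperplane, so that the other samples may be discarded [1, Section 4].

For a convex loss this principle holds in a strong sense. Deleting the nonsupport vectors preserves local optimality, and hence global optimality. For (2), only the local statement is automatic. This paper asks: *does $L_{ts}$-SVM, retrained on its own support vectors, return the same classifier? If not, how many samples must be kept?*

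### 1.1. Related work

a) **Convex losses.** The reduction to support vectors is part of the original theory [2]. Steinwart [3] and Bartlett and Tewari [4] showed that convex kernel SVMs have linearly many support vectors on noisy data.

b) **Truncated losses.** Collobert et al. [5] and Wu and Liu [6] observed that truncation reduces the number of support vectors. Support vectors of proximal stationary points are defined in [1,7]. Zhang, Xiu and Qi [8] characterize local minimizers of the 0/1 loss SVM by convex problems on subsamples. These results concern stationarity or local optimality.

c) **Support subsamples.** In nonconvex scenario optimization, the size of a subsample that reproduces the solution controls generalization [9,10]; see also [11]. There the size is evaluated after the problem is solved. We know of no earlier determination of it for a truncated loss SVM.

d) **Techniques.** Our localization of the minimizer follows the cube root method of Kim and Pollard [12], which was applied to classification in [13]. Model (1) behaves like Horowitz's smoothed maximum score estimator [14] with bandwidth $1/\|w\|$. Lemma 2.2 is a continuous analogue of the winner gap bound of Beier and Vöcking [15].

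### 1.2. Sufficient subsets

We call $k$ a *truncated convex loss* if it is continuous, equal to 1 on $(-\infty,0]$, convex on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$. Its *area* is $A:=\int_0^1k$. The ramp loss has $A=1/2$, and (2) has $A=1/3$.

Write $\Phi:=\Phi_{[m]}$, and let $\hat f$ be any measurably chosen global minimizer of $\Phi$. Define

$$z_i:=y_i\hat f(x_i),\qquad \Gamma:=\{i:0<z_i<1\}.$$

For (2), $\Gamma$ indexes the $L_{ts}$ support vectors of [1].

**Definition 1.1.** A set $S\subseteq[m]$ is *sufficient* if $\hat f$ is a global minimizer of $\Phi_S$. The smallest size of a sufficient set is denoted by $K$.

The samples are i.i.d., $n$ and $\eta$ are fixed, and $m\to\infty$. The following two conditions are assumed throughout.

**(A1)** The pair $(x,y)$ has a joint density $p_y(x)>0$ of class $C^2$. This density and its derivatives up to order two are bounded by $Ce^{-c\|x\|}$.

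**(A2)** The risk $\mathbb P(yf(x)\le0)$ has a unique minimizer on the sphere $\|(w,b)\|=1$, and this minimizer has $w\neq0$. After a rigid motion, which leaves (1) invariant, write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ so that the minimizer is $f(x)=u$. With $\tilde v:=(1,v)$, the Hessian $Q$ of $R(t):=\mathbb P(y(u-t^\top\tilde v)\le0)$ at $t=0$ is positive definite.

Most results also use a third condition, which holds whenever the Bayes classifier is linear.

**(B)** $p_+(0,v)=p_-(0,v)$ for all $v$.

For $n=1$ the variable $v$ is absent and (B) is automatic.

### 1.3. Our contributions

(i) **The one-third rule.** Under (B), $K/|\Gamma|\to\max\{1,3A\}$ in probability for every truncated convex loss (Theorem 3.1).

(ii) **The critical case.** For $L_{ts}$-SVM under (B), the probability that $\Gamma$ is sufficient converges to a number in $(0,1)$. Up to an event of vanishing probability, $\Gamma$ is sufficient exactly when the support vectors of each class have mean margin above $1/2$. Moreover, $(K-|\Gamma|)/m^{1/3}$ has a limit law, which we identify (Theorem 4.1).

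(iii) **The role of (B).** If (B) fails, the probability that the $L_{ts}$ support vectors are sufficient tends to zero (Theorem 4.2).

### 1.4. Organization

Section 2 collects tools and locates $\hat f$. Section 3 proves the one-third rule, and Section 4 treats $L_{ts}$-SVM. Section 5 gives examples, and Section 6 concludes.

### 1.5. Notation

Since $\nabla R(0)=0$, the number $q$ in Table 1 does not depend on $y$.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $q$ | $\int p_y(0,v)\,dv$ |
| $\mu_y$ | The probability measure $p_y(0,v)\,dv/q$, written $\mu$ under (B) |
| $h$ | $(2qA\eta m)^{-1/3}$ |
| $N$ | $2qmh$, so that $N\asymp m^{2/3}$ and $Nh^2=1/(A\eta)$ |
| $S_y$ | $\{i\in S:y_i=y\}$ |
| $B_y(L)$ | $\{i:y_i=y,\ 0<z_i<L\}$ |
| $c,C$ | Positive constants independent of $m$ |
| w.h.p. | With probability tending to one |

## 2. Preliminaries

### 2.1. Deterministic properties

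**Lemma 2.1.** *(i) If $S\supseteq\Gamma$, then for every $f$,*

$$\Phi_S(f)-\Phi_S(\hat f)\ge\Phi(f)-\Phi(\hat f)-\sum_{i\notin S,\ z_i\ge1}k(y_if(x_i)).\tag{3}$$

*(ii) If $S$ is sufficient, then $|S_y|\ge\Phi_S(\hat f)$ for both labels $y$.*

*(iii) Let $k=k_{ts}$. Then $\hat f$ is a critical point of $\|w\|^2/(2\eta)+\sum_\Gamma(1-y_if(x_i))^2$, and every sufficient set contains $\Gamma$. Moreover,*

$$V:=\Phi_\Gamma(\hat f)=\sum_{i\in\Gamma}(1-z_i),\qquad T_y:=|\Gamma_y|-V=\sum_{i\in\Gamma_y}(2z_i-1).\tag{4}$$

**Proof.** (i) An omitted sample with $z_i\le0$ already has the largest possible loss at $\hat f$. One with $z_i\ge1$ has loss zero there.

(ii) Compare $\hat f$ with the constant functions $\pm1$.

(iii) For each $i$, choose a branch of the minimum in (2) that is active at $z_i$. This gives a $C^1$ majorant of $\Phi$ that touches it at $\hat f$, so its gradient vanishes there. If some $z_i=0$, the two choices for that $i$ would give different gradients. Hence no $z_i$ is zero, and the first claim follows.

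Differentiating along $f\mapsto af$ and in $b$ gives

$$\frac{\|\hat w\|^2}{2\eta}=\sum_\Gamma z_i(1-z_i),\qquad\sum_{\Gamma_+}(1-z_i)=\sum_{\Gamma_-}(1-z_i).$$

These identities imply (4). If $S$ is sufficient, the first identity also holds with $S\cap\Gamma$ in place of $\Gamma$. Its terms are positive, so $S\supseteq\Gamma$. □

### 2.2. Probabilistic tools

We use four published results.

**(E1)** [16, Theorem 5.1] W.h.p., simultaneously for all sets $E$ in a fixed VC class, the number of samples in $E$ differs from $m\mathbb P(E)$ by at most $C(\sqrt{m\mathbb P(E)\log m}+\log m)$. We apply this to sets defined by a label and at most $2n+4$ linear inequalities.

**(E2)** [17, Theorem 2.1] Let a function class have polynomial uniform covering numbers and an envelope $G\le1$. If $0<\delta\le1$ and all its members satisfy $\mathbb Eg^2\le\delta^2\mathbb EG^2$, then

$$\mathbb E\sup_g\Big|\sum_i\big(g(x_i,y_i)-\mathbb Eg\big)\Big|\le C\Big(\delta\sqrt{m\,\mathbb EG^2\log(e/\delta)}+\log(e/\delta)\Big).$$

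**(E3)** [18, Theorem 19.28] Let classes $\{g_{m,t}\}$ be indexed by a compact set and have polynomial uniform covering numbers, uniformly in $m$. Suppose that they are asymptotically $L^2$-equicontinuous in $t$, their covariances converge, and their envelopes are bounded in $L^2$ and satisfy the Lindeberg condition. Then their empirical processes converge weakly, in the uniform norm, to a continuous Gaussian process.

**(E4)** (Prokhorov's theorem; see [19].) For i.i.d. square integrable vectors, the central limit theorem holds in total variation if some partial sum has a density.

All classes below are built from boundedly many bounded monotone functions of affine functions. They therefore satisfy the covering conditions. The next lemma will exclude near ties with the global minimum.

**Lemma 2.2.** *Let $g$ be continuous on a compact set $\mathcal K\subset\mathbb R^d$. Let $\xi$ be Gaussian with covariance $r\Sigma$, where $\Sigma\succ0$, and put $G(\phi):=g(\phi)+\xi^\top\phi$. For $\kappa>0$, with probability at least $1-C\kappa/\sqrt r$, every minimizer $\hat\phi$ of $G$ satisfies*

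$$G(\phi)-G(\hat\phi)\ge\kappa\|\phi-\hat\phi\|_\infty^2\qquad(\phi\in\mathcal K).$$

*The constant $C$ depends only on $\Sigma$ and the diameter of $\mathcal K$.*

**Proof.** Fix $j$ and condition on all coordinates of $\xi$ except $t:=\xi_j$. The function $\Theta(t):=\min G$ is concave and has supergradient $\hat\phi_j$ at $t$. The measure $-\Theta''$ has total mass at most $\operatorname{diam}\mathcal K$.

Suppose that $G(\phi)-G(\hat\phi)<\kappa\Delta^2$, where $\Delta:=\phi_j-\hat\phi_j$. At $t':=t-2\kappa\Delta$, the competitor $\phi$ gives

$$\Theta(t')<\Theta(t)+(t'-t)\hat\phi_j-\kappa\Delta^2.$$

Thus $-\Theta''$ gives mass more than $|t'-t|/(4\kappa)$ to the closed interval between $t$ and $t'$. By the Hardy–Littlewood maximal inequality, such $t$ form a set of Lebesgue measure at most $C\kappa$. The conditional density of $t$ is at most $C/\sqrt r$. Summing over $j$ finishes the proof. □

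### 2.3. Location of the global minimizer

**Lemma 2.3.** *W.h.p. $\hat f=\hat a(u/h-\hat\tau^\top\tilde v)$, where $\hat a=1+O_P(N^{-1/4})$ and $\hat\tau=O_P(1)$.*

**Proof.** For $f_{\sigma,t}:=(u-t^\top\tilde v)/\sigma$ with $\sigma>0$, (A1) gives

$$\begin{aligned}\mathbb Ek(yf_{\sigma,t})&=R(t)+\sigma\sum_y\int\!\!\int_0^1k(z)\,p_y(t^\top\tilde v+y\sigma z,v)\,dz\,dv\\&=R(t)+2qA\sigma+O(\sigma^2+\sigma\|t\|).\end{aligned}\tag{5}$$

We have $\Phi(\hat f)\le\Phi(f_{h,0})=mR(0)+o_P(m)$. By the uniform law of large numbers, the expected loss of $\hat f$ is at most $R(0)+o_P(1)$. The loss dominates the 0/1 loss, and the risk is continuous on the sphere. Hence (A2) gives $\hat f=f_{\hat\sigma,\hat t}$ w.h.p., with $\hat t=o_P(1)$. The left side of (5) is nondecreasing in $\sigma$, so also $\hat\sigma=o_P(1)$.

Let $U(\sigma,t)$ be the centered sample sum of $k(yf_{\sigma,t})-\mathbf 1\{yu\le0\}$. For $\sigma+\|t\|\le\delta$, these functions have the envelope $\mathbf 1\{|u|\le\delta\|\tilde v\|\}$, whose mean is $O(\delta)$. Applying (E2) for the radii $2^jh$, $j\ge0$, and summing gives, uniformly,

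$$|U(\sigma,t)|\le O_P(\sqrt N)\big(1+(\sigma+\|t\|)/h\big).$$

Put $r:=\hat\sigma/h$ and $\hat\tau:=\hat t/h$. We use (5), $Q\succ0$ and $mh^2\asymp\sqrt N$, and absorb the term $\sigma\|t\|$ by Young's inequality. The comparison with $f_{h,0}$ becomes

$$AN\Big(\frac1{2r^2}+r-\frac32\Big)+c\sqrt N\|\hat\tau\|^2\le Cm\hat\sigma^2+O_P(\sqrt N)(1+r+\|\hat\tau\|).$$

Since $m\hat\sigma^2=o_P(N)\,r$, this forces $r\to1$ in probability. Then $m\hat\sigma^2=O_P(\sqrt N)$, and the same inequality gives $\hat\tau=O_P(1)$ and $N(r-1)^2=O_P(\sqrt N)$. Take $\hat a=1/r$. □

From now on we may work, for an arbitrary fixed $M$, on the event that

$$\|\hat\tau\|\le M,\qquad|\hat a-1|\le MN^{-1/4},\qquad\max_i\|\tilde v_i\|\le C\log m,$$

and that (E1) holds. Constants may depend on $M$.

Freeze $\hat f$ and use the coordinates $(z,v)$, where $z=y\hat f(x)$. The measure $m\mathbb P$ then has density $N\rho_y(z,v)$, and (A1) gives

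$$\Big|\rho_y(z,v)-\frac{p_y(0,v)}{2q\hat a}\Big|\le Che^{-c\|v\|}\qquad(0\le z\le2).\tag{6}$$

Integrating (E1) over level sets, we obtain

$$\sum_{i\in B_y(L)}g(f(x_i))=\frac N{2\hat a}\int\!\!\int_0^Lg(f)\,dz\,d\mu_y+O(\sqrt{N\log m}).\tag{7}$$

This holds uniformly over $L\le2$, affine $f$, and monotone or unimodal $g:\mathbb R\to[0,1]$. In particular,

$$|\Gamma|=N+O(N^{3/4}),\qquad\Phi_\Gamma(\hat f)=\tfrac32AN+O(N^{3/4}).\tag{8}$$

Every affine function can be written uniquely as

$$f=a\hat f+\gamma,\qquad\gamma=\beta^\top\tilde v,\qquad(a,\beta)\in\mathbb R\times\mathbb R^n.$$

We use this parametrization for all competitors of $\hat f$. With $\gamma_i:=\beta^\top\tilde v_i$, we have $y_if(x_i)=az_i+y_i\gamma_i$. If $\beta'$ denotes the coefficient of $v$ in $\gamma$, then for large $m$,

$$\frac{\|w\|^2}{2\eta}\ge\frac{AN}2a^2\hat a^2,\qquad\|w\|\ge\frac{\|\beta'\|}2.\tag{9}$$

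## 3. The one-third rule

Under (B), the objective on a band of margins $(0,L)$ is governed by

$$\Psi_L(a,\gamma):=Aa^2+\int_0^L\big[k(az+\gamma)+k(az-\gamma)\big]dz.$$

We first minimize this nonconvex function.

**Lemma 3.1.** *If $L\ge\max\{1,3A\}$, then $\Psi_L\ge3A=\Psi_L(1,0)$ on $\mathbb R^2$. Equality at any other point requires $L=3A$ and $a=0$.*

**Proof.** By symmetry let $\gamma\ge0$. If $\gamma\ge aL$, which includes all $a\le0$, then $k(az-\gamma)=1$ on $[0,L]$. Hence

$$\Psi_L(a,\gamma)\ge Aa^2+L,\tag{10}$$

and the claim holds.

Otherwise put $d:=\gamma/L\in[0,a)$, $\tilde k(z):=k(Lz)$ and $I(s):=\int_0^s\tilde k$. The function $\tilde k$ vanishes on $[1,\infty)$, and $I(1)=A/L\le1/3$. Substitution gives

$$D:=\frac aL(\Psi_L-3A)=d-I(d)+I(a-d)+I(a+d)-(3a-a^3)I(1).$$

By convexity, $\tilde k(z)=\mathbb E[1-z/\lambda]_+$ on $[0,\infty)$ for a random variable $\lambda\in(0,1]$ with $\mathbb E\lambda=2I(1)\le2/3$. Thus $I=\mathbb EI_\lambda$ and $D=\mathbb ED_\lambda$, where

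$$I_\lambda(s):=\frac\lambda2\big(1-[1-s/\lambda]_+^2\big)$$

and $D_\lambda$ is $D$ with $I_\lambda$ in place of $I$. We show that $D>0$ unless $(a,d)=(1,0)$.

(i) *Let $a\ge1$.* At $d=0$ we have $D=(a-1)^2(a+2)I(1)$. Since $\tilde k(z)\le[1-z]_+$,

$$\partial_dD\ge1-\tilde k(d)-\tilde k(a-d)\ge0.$$

The last inequality is strict for $0<d<1$, because $\tilde k(d)=1-d$ would force $I(1)=1/2$.

(ii) *Let $a<1$ and $d\ge a/2$.* The mean of the convex function $\tilde k$ over $[a-d,d]$ is at most its mean over the concentric interval $[0,a]$. Thus $I(d)-I(a-d)\le(2d-a)I(a)/a$. The formula for $I_\lambda$ gives $I(a+d)\ge I(a)\ge(2a-a^2)I(1)$. Together with $d\ge3dI(1)$, these bounds yield

$$D\ge I(1)\big[(a-d)(1-2a)+a^3\big].$$

The bracket is affine in $a-d\in[0,a/2]$. Its endpoint values $a^3$ and $a(a^2-a+1/2)$ are positive.

(iii) *Let $a<1$ and $d<a/2$.* Since $\mathbb E\lambda\le2/3$, it suffices to prove

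$$D_\lambda>\frac{d^2}2(2-3\lambda)\qquad(0<\lambda\le1).\tag{11}$$

For $\lambda\le a-d$,

$$D_\lambda=\int_0^d\min\{1,z/\lambda\}\,dz+\frac\lambda2(1-a)^2(a+2).$$

Here (11) follows from $\min\{1,z/\lambda\}\ge(2-3\lambda)z$ on $[0,1/2]$.

For $\lambda=1$, we have $D_1=a(1-a)^2/2>0$ at $d=0$, and $\partial_dD_1\ge-d$. This gives (11) again.

On $[a-d,1]$, the function $\lambda\mapsto D_\lambda$ is $C^1$ and concave, because

$$\lambda^3\partial_\lambda^2D_\lambda=d^2-(a-d)^2-(a+d)^2\mathbf 1\{\lambda>a+d\}\le0.$$

Hence (11) extends from the endpoints to this interval. □

**Theorem 3.1** *(One-third rule). Assume (B). For every truncated convex loss,*

$$\frac K{|\Gamma|}\longrightarrow L_*:=\max\{1,3A\}\quad\text{in probability}.$$

*For each $L\in(L_*,2)$, the set $\{i:0<z_i<L\}$ is sufficient w.h.p.*

**Proof.** *Lower bound.* Let $S$ be sufficient, fix $\delta\in(0,1/2)$, and put $g(z):=k((1-\delta)z)-k(z)\ge0$. Comparing $\hat f$ with $(1-\delta)\hat f$, and using (7), gives

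$$\sum_{i\in S}g(z_i)\ge AN\Big(\delta-\frac{\delta^2}2\Big)-o(N),\qquad\sum_{i\in[m]}g(z_i)=\frac{AN\delta}{1-\delta}+o(N).$$

Convexity implies $g(z)\ge\delta zk(z)$ on $(0,1)$. Subtracting, we get

$$\sum_{i\in\Gamma\setminus S}z_ik(z_i)\le2\delta N+o(N).$$

The function $zk(z)$ is bounded below by a positive constant on $[\varepsilon,1-\varepsilon]$. By (7), only $2\varepsilon N+o(N)$ support vectors have margins outside this interval. Letting $\delta$ and then $\varepsilon$ tend to zero gives $|\Gamma\setminus S|=o(N)$, uniformly in $S$. By (8) and Lemma 2.1(ii),

$$|S|\ge N-o(N),\qquad|S|\ge2\Phi_S(\hat f)\ge3AN-o(N).$$

*Upper bound.* Let $S=B_+(L)\cup B_-(L)$, which has $LN+o(N)$ elements. Suppose that $\Phi_S(f)\le\Phi_S(\hat f)$. By (7)–(9),

$$\int\big(\Psi_L(a,\gamma)-3A\big)\,d\mu=O(N^{-1/4}).\tag{12}$$

By Lemma 3.1, (10) and $\Psi_L\ge Aa^2$, the function $\Psi_L-3A$ is bounded away from zero outside each neighborhood of $(1,0)$. Near this point $aL-|\gamma|\ge1$, so

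$$\Psi_L=Aa^2+\frac{2A}a+\frac1a\int_0^{|\gamma|}(1-k)\ge3A+\frac{\gamma^2}{2a}.$$

Consequently (12) gives $a\to1$ and $\int\min\{1,\gamma^2\}\,d\mu=O(N^{-1/4})$. Since $\mu$ has a positive continuous density, $\|\beta\|=O(N^{-1/8})$, and so $\max_i|\gamma_i|\to0$.

Every sample with $z_i\ge L$ now has $y_if(x_i)\ge aL-o(1)>1$. The sum in (3) therefore vanishes, and $\Phi_S(f)\ge\Phi_S(\hat f)$. Thus $S$ is sufficient. Letting $L\downarrow L_*$ completes the proof. □

## 4. The critical case of $L_{ts}$-SVM

In this section $k=k_{ts}$, and (B) is assumed except in Theorem 4.2. On $\Gamma$, the classifier $\hat f$ and the two constants $\pm1$ all have objective value $N/2+o_P(N)$. The differences are the numbers $T_y$ in (4). We find their limit law, and then show that no other competitor affects the outcome.

### 4.1. Limit law of the margin statistics

Let $W_+,W_-$ be independent Gaussian white noises in $(s,v)\in\mathbb R^n$, each with intensity $\frac12ds\,\mu(dv)$. Put $j(z):=(2z-1)\mathbf 1\{0<z<1\}$ and

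$$\Lambda:=\frac1{2q}\sqrt{\frac3\eta},\qquad q_y':=\int\partial_up_y(0,v)\,dv,\qquad\mathbf g:=\int\partial_u(p_++p_-)(0,v)\,\tilde v\,dv.$$

For $\tau\in\mathbb R^n$ define

$$\begin{aligned}X(\tau)&:=\Lambda\big(\tfrac12\tau^\top Q\tau+\tfrac13\mathbf g^\top\tau\big)+\sum_yW_y\big[k(y(s-\tau^\top\tilde v))-k(ys)\big],\\Z_y(\tau)&:=\tfrac16\Lambda yq_y'+W_y\big[j(y(s-\tau^\top\tilde v))\big].\end{aligned}$$

**Lemma 4.1.** *Almost surely $X$ has a unique minimizer $\tau^*$. With $Z_y^*:=Z_y(\tau^*)$,*

$$N^{-1/2}(T_+,T_-)\Rightarrow(Z_+^*,Z_-^*).$$

*The limit law is equivalent to Lebesgue measure on $\mathbb R^2$.*

**Proof.** Put $s=u/h$ and consider

$$\begin{aligned}X_m(a,\tau)&:=N^{-1/2}\big[\Phi(a(s-\tau^\top\tilde v))-\Phi(as)\big],\\Z_{m,y}(a,\tau)&:=N^{-1/2}\sum_{i:\,y_i=y}j\big(ya(s_i-\tau^\top\tilde v_i)\big).\end{aligned}$$

On compact subsets of $(0,\infty)\times\mathbb R^n$, the regularizer contributes $O(N^{-1/2})$. The summands have the envelope $\mathbf 1\{|s|\le C\|\tilde v\|\}$. In the variables $(s,v)$, the measure $(m/N)\mathbb P$ has density $p_y(hs,v)/(2q)$. This density is at most $Ce^{-c\|v\|}$ and converges to the intensity of $W_y$. Hence (E3) applies to the summands multiplied by $\sqrt{m/N}$.

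We have $mh^2=\Lambda\sqrt N$, $\int j=0$ and $\int zj=1/6$. Taylor expansion of (5), and of the analogous integral for $j$, shows that the means converge locally uniformly to

$$\Lambda\Big(\frac12\tau^\top Q\tau+\frac{\mathbf g^\top\tau}{3a}\Big)\qquad\text{and}\qquad\frac{\Lambda yq_y'}{6a^2}.$$

Thus $(X_m,Z_m)(\hat a,\cdot)\Rightarrow(X,Z)$ locally uniformly.

The tight sequence $\hat\tau$ minimizes $X_m(\hat a,\cdot)$, so in every subsequential joint limit it minimizes $X$. A continuous Gaussian process on $\mathbb R^n$ whose increments have nonzero variance has at most one minimizer almost surely [12, Lemma 2.6]. Since $T_y/\sqrt N=Z_{m,y}(\hat a,\hat\tau)$, the convergence follows.

For the last claim, let $U,U'$ be independent with density $-k'(z)=2(1-z)$ on $(0,1)$. For bounded, compactly supported $\psi$, put

$$\varphi_y(s):=\mathbb E\psi(s-yU),\qquad\xi_\psi:=\sum_yW_y[\varphi_y].$$

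Then

$$\frac d{dt}\sum_y\int k(y(s-t))\varphi_y(s)\,ds=\mathbb E\psi(t+U'-U)-\mathbb E\psi(t-U'+U)=0.$$

So $\xi_\psi$ is uncorrelated with, and hence independent of, the whole process $X$. On the other hand,

$$\operatorname{Cov}(\xi_\psi,Z_y(\tau))=\frac12\int\!\!\int j(z)\,\varphi_y(\tau^\top\tilde v+yz)\,dz\,d\mu.$$

For $\psi(s)=s$ the right side equals $y/12$. For $\psi(s)=s^2$ it equals $1/36+(y/6)\int\tau^\top\tilde v\,d\mu$. The resulting $2\times2$ matrix has determinant $1/216$ for every $\tau$.

Fix a ball of values of $\tau$, and set these two polynomials to zero outside a large interval. By dominated convergence, the matrix stays nonsingular on the ball. Let $\xi\in\mathbb R^2$ be the corresponding Gaussian vector, which is therefore nondegenerate. Regression on $\xi$ gives $Z(\tau)=Z^\circ(\tau)+J(\tau)\xi$, where $\xi$ is independent of $(X,Z^\circ)$ and $J(\tau)$ is invertible on the ball.

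Given $(X,Z^\circ)$, the vector $Z(\tau^*)$ is thus a nondegenerate Gaussian whenever $\tau^*$ lies in the ball. The ball is arbitrary, so the claim follows. □

### 4.2. Competitors near the original classifier

**Lemma 4.2.** *There is $\delta_0>0$ such that, w.h.p., $\Phi_\Gamma(f)>\Phi_\Gamma(\hat f)$ whenever $0<\delta:=|a-1|+\|\beta\|\le\delta_0$.*

**Proof.** (i) *Let $\delta\ge N^{-3/4}$.* Put $\zeta_i:=az_i+y_i\gamma_i$. We have

$$k(\zeta)=(1-\zeta)^2-[\zeta-1]_+^2-[-\zeta]_+^2-2[-\zeta]_+.$$

Expanding the quadratic of Lemma 2.1(iii) about its critical point gives

$$\Phi_\Gamma(f)-\Phi_\Gamma(\hat f)\ge\sum_\Gamma(\zeta_i-z_i)^2\,\mathbf 1\{0\le\zeta_i\le1\}-2\sum_\Gamma[-\zeta_i]_+.\tag{13}$$

Restrict the first sum to the box $\varepsilon\le z\le1-\varepsilon$, $\|v\|_\infty\le1/\varepsilon$. There the indicator equals one if $\delta_0$ is small. What remains is a quadratic form in $(a-1,\beta)$, and its coefficients divided by $N$ converge by (E1) and (6). The cross terms cancel in the limit by (B). For small fixed $\varepsilon$, the first sum is therefore at least

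$$0.9N\Big[\frac{(a-1)^2}3+\int\gamma^2d\mu\Big].$$

The subtracted term equals $2\int_0^{C\delta\log m}\#\{i\in\Gamma:\zeta_i<-t\}\,dt$. Each set being counted has $m\mathbb P$-measure $O(N\delta)$. By (E1) and (6), this term is at most

$$(1+o(1))\frac N{2a}\int\gamma^2d\mu+C\delta\log m\,\big(\sqrt{N\delta\log m}+\log m\big).$$

For $\delta_0\le0.1$, this is at most $0.6N\int\gamma^2d\mu+o(N\delta^2)$. Hence (13) is positive.

(ii) *Let $\delta\le N^{-3/4}$.* A sample contributing to the sum in (3) has $1\le z_i\le1+CN^{-3/4}\log m$. By (E1) there are $O(N^{1/4}\log m)$ such samples, and each contributes $O(\delta^2\log^2m)$. It therefore suffices to prove that, w.h.p.,

$$\Phi(f)-\Phi(\hat f)\ge cN^{2/5}\delta^2\qquad(\delta\le N^{-3/4}).\tag{14}$$

Cover $\{\|\tau\|\le M\}$ by finitely many balls of radius $1/20$, and fix a center $\tau_0$. Put $s:=u/h-\tau_0^\top\tilde v$, and consider the cell of functions

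$$f=\alpha s+\theta^\top\tilde v,\qquad|\alpha-1|\le0.1,\quad\|\theta\|\le0.1.$$

All of them take values in $(0,1)$ on $\mathcal B:=\{y=1,\ 0.4\le s\le0.6,\ \|v\|\le1\}$.

By (A1), the law of $(y,s,v)$ dominates $ch$ times the uniform law on $\mathcal B$. Generate the sample from this mixture decomposition, and mark the samples drawn from the uniform component. W.h.p. their number $r$ is at least $cN$. Condition on the marks and on the unmarked samples. With $e_1:=(1,0,\dots,0)^\top$, the marked samples contribute

$$\sum_i(1-\theta^\top\tilde v_i)^2+\xi^\top\phi$$

to $\Phi$, where

$$\xi:=\Big(\sum_is_i\tilde v_i,\ \sum_is_i^2\Big),\qquad\phi:=\big(2\alpha(\theta-e_1),\ \alpha^2\big).$$

The map $(\alpha,\theta)\mapsto\phi$ is bi-Lipschitz on the cell.

Consider the marked sums of all monomials of degree one and two in $(s,v)$. For $r\ge n+1$, this vector is a polynomial function of the samples whose image has nonempty interior, so it has a density. By (E4), its law is within $o(1)$ in total variation of a nondegenerate Gaussian law with covariance proportional to $r$.

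Under that Gaussian law, condition further on the sums not involving $s$. Then $\Phi=g(\phi)+\xi^\top\phi$ on the cell, with $g$ fixed and $\xi$ Gaussian with covariance $r\Sigma$ for a fixed $\Sigma\succ0$. Lemma 2.2 with $\kappa=N^{2/5}$ gives quadratic growth about every minimizer on the cell, w.h.p.

This holds for all the cells at once. One of them contains $\hat f$ and every $f$ with $\delta\le N^{-3/4}$, and the distance between their $\phi$-coordinates is comparable to $\delta$. This proves (14). □

### 4.3. Competitors with a small normal component

Every hyperplane that cuts across the band also has about $N/2$ errors on $\Gamma$. The next lemma shows that such cuts gain nothing over the constants at the scale $\sqrt N$.

**Lemma 4.3.** *Let $S=B_+(L_+)\cup B_-(L_-)$, where $1\le L_y\le1+O_P(N^{-1/2})$. Uniformly over $f$ with $|a|\le1/20$ and $\Phi_S(f)\le V$,*

$$\Phi_S(f)\ge\min_y|S_y|-o_P(\sqrt N),$$

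*and $f$ has the same sign on all but $o_P(N)$ samples of $\Gamma$.*

**Proof.** Let $\chi(t):=k(0.1+t)$. Then

$$\chi(t)+\chi(-t)\ge1+\chi(t)(1-\chi(t)).$$

Indeed, if $|t|\ge0.1$, one term on the left equals 1. Otherwise both terms are at least $0.64$. W.h.p. $|az_i|\le0.06$ on $S$, so (9) gives

$$\Phi_S(f)\ge|S_-|+\sum_Sy_i\chi(\gamma_i)+\Pi,\tag{15}$$

where

$$\Pi:=\frac{\|\beta'\|^2}{8\eta}+\sum_{S_-}\chi(\gamma_i)(1-\chi(\gamma_i))\ge0.$$

For a half-space $H\subseteq\mathbb R^{n-1}$, possibly empty or the whole space, put $Y(H):=\sum_Sy_i\mathbf 1\{v_i\in H\}$. For every sequence $\varepsilon_m\to0$,

$$\sup_H|Y(H)|=O_P(\sqrt N),\qquad\sup_{\mu(H)\le\varepsilon_m}|Y(H)|=o_P(\sqrt N).\tag{16}$$

To see this, first replace the counts in $Y(H)$ by their $m\mathbb P$-measures. By (6) and (B), the result is $O_P(\sqrt N)\int_He^{-c\|v\|}dv$, and this integral tends to zero with $\mu(H)$. For the centered counts, apply (E2) with $(\hat a,\hat\tau,L_y)$ ranging over a fixed compact set and with the envelope $\mathbf 1\{|u|\le Ch\|\tilde v\|\}$. For the second bound in (16), the parameter $\delta$ in (E2) can be taken arbitrarily small.

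With $H_t:=\{v:\chi(\gamma)>t\}$, the middle term of (15) is $\int_0^1Y(H_t)\,dt$. Lemma 4.1 gives $V\le|S_-|+O_P(\sqrt N)$. Hence $\Pi=O_P(\sqrt N)$.

Put $\bar\chi:=\int\chi(\gamma)\,d\mu$, and suppose that $\varepsilon\le\bar\chi\le1-\varepsilon$. A fixed ball of $\mu$-measure above $1-\varepsilon/2$ then contains a point $v_0$ at which $\chi(\gamma)\in[\varepsilon/2,1-\varepsilon/2]$. Since $\chi$ is 2-Lipschitz, $\chi(\gamma)\in[\varepsilon/4,1-\varepsilon/4]$ on

$$\{v:\|v-v_0\|\le1,\ |\beta'^\top(v-v_0)|\le\varepsilon/8\}.$$

This set has $\mu$-measure at least $c_\varepsilon/(1+\|\beta'\|)$. By (7),

$$\Pi\ge\frac{\|\beta'\|^2}{8\eta}+\frac{c_\varepsilon'N}{1+\|\beta'\|}-O(\sqrt{N\log m})\ge c_\varepsilon''N^{2/3},$$

which is impossible w.h.p. Thus $\min\{\bar\chi,1-\bar\chi\}=o_P(1)$.

If $\bar\chi=\int_0^1\mu(H_t)\,dt$ is small, Markov's inequality and (16) make the middle term of (15) $o_P(\sqrt N)$. If $1-\bar\chi$ is small, the same argument for the complements makes it $|S_+|-|S_-|+o_P(\sqrt N)$. This proves the lower bound.

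In the first case $\mu(\gamma\le1/2)=o_P(1)$, and in the second $\mu(\gamma\ge-0.08)=o_P(1)$. Since $|f(x_i)-\gamma_i|\le0.06$ on $\Gamma$, the claim about signs follows from (7). □

### 4.4. Retraining on the $L_{ts}$ support vectors

By (4), $T_y>0$ means that the support vectors with label $y$ have mean margin above $1/2$.

**Theorem 4.1** *(Reproduction or collapse). For $L_{ts}$-SVM under (B), the following statements hold.*

*(i) W.h.p., one of two outcomes occurs:*

- *$\min_yT_y>0$, and $\hat f$ is the unique global minimizer of $\Phi_\Gamma$;*
- *$\min_yT_y<0$, and every global minimizer of $\Phi_\Gamma$ gives one label to all but $o_P(N)$ support vectors. It therefore misclassifies asymptotically half of them.*

*(ii) For every $\eta>0$,*

$$\mathbb P(\Gamma\text{ is sufficient})\longrightarrow\pi_\eta:=\mathbb P(Z_+^*>0,\ Z_-^*>0)\in(0,1).$$

*(iii) We have $K=|\Gamma|+\sum_y[-T_y]_++o_P(\sqrt N)$. Consequently,*

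$$\frac{K-|\Gamma|}{\sqrt N}\Rightarrow[-Z_+^*]_++[-Z_-^*]_+.$$

**Proof.** Let $S$ be as in Lemma 4.3, and let $f$ minimize $\Phi_S$. Then

$$\Phi_\Gamma(f)\le\Phi_S(f)\le\Phi_S(\hat f)=V,$$

so (12) holds with $L=1$. On $\{|a|\ge1/20\}$, Lemma 3.1 and (10) bound $\Psi_1-1$ away from zero outside each neighborhood of $(1,0)$. Thus either $|a|\le1/20$ or $(a,\beta)$ tends to $(1,0)$. By Lemma 4.2, w.h.p.

$$|a|\le1/20\qquad\text{or}\qquad f=\hat f.\tag{17}$$

If $\min_y|S_y|\ge V+\varepsilon\sqrt N$ for a fixed $\varepsilon>0$, Lemma 4.3 excludes the first alternative w.h.p.

Take $S=\Gamma$. If $\min_yT_y\ge\varepsilon\sqrt N$, we conclude that $f=\hat f$. If $\min_yT_y<0$, Lemma 2.1(ii) excludes $f=\hat f$, so (17) and Lemma 4.3 give the second outcome. By Lemma 4.1, the limiting probability of $0\le\min_yT_y<\varepsilon\sqrt N$ tends to zero with $\varepsilon$. This proves (i), and (ii) follows from Lemma 4.1.

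By Lemma 2.1, a sufficient set has at least $\max\{|\Gamma_y|,V\}$ samples with label $y$. This is the lower bound in (iii). For the upper bound take

$$L_y:=1+\frac2N\big([-T_y]_++2\varepsilon\sqrt N\big).$$

Applying (E1) and (6) to the strip $1\le z<L_y$ gives

$$|S_y|=|\Gamma_y|+[-T_y]_++2\varepsilon\sqrt N+o_P(\sqrt N).$$

W.h.p. this is at least $V+\varepsilon\sqrt N$, so $S$ is sufficient. Since $\varepsilon$ is arbitrary, (iii) follows. □

For small $\eta$, the outcome is decided by the slopes of the class densities at the boundary.

**Corollary 4.1.** *As $\eta\downarrow0$, $\pi_\eta\to1$ if $q_+'>0>q_-'$, and $\pi_\eta\to0$ if $q_+'<0$ or $q_-'>0$.*

**Proof.** Use the same white noises along a sequence $\Lambda\uparrow\infty$. Adding the optimality inequalities for two values of $\Lambda$ shows that $\frac12\tau^{*\top}Q\tau^*+\frac13\mathbf g^\top\tau^*$ is nonincreasing in $\Lambda$. Hence $\tau^*$ stays bounded, and $Z_y^*/\Lambda\to yq_y'/6$ almost surely. □

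Without (B), the tie is broken at first order.

**Theorem 4.2.** *For $L_{ts}$-SVM, suppose that (B) fails. Let $\omega$ be the supremum of $\mu_+(H)-\mu_-(H)$ over half-spaces $H$. Then $\omega>0$ and*

$$K\ge\big(1+\omega/2-o_P(1)\big)|\Gamma|.$$

*In particular, $\mathbb P(\Gamma\text{ is sufficient})\to0$.*

**Proof.** Since $\mu_+\ne\mu_-$, the Cramér–Wold theorem gives $\omega>0$. Fix $\varepsilon>0$, and choose $H=\{\beta^\top\tilde v>0\}$ nearly attaining $\omega$. Let $f$ be a large fixed multiple of $\beta^\top\tilde v$. By (7),

$$\Phi_\Gamma(f)\le\frac N2(1-\omega+\varepsilon)+o(N).$$

A sufficient set $S$ contains $\Gamma$, so (8) gives

$$\frac N2-o(N)\le\Phi_S(\hat f)\le\Phi_S(f)\le\Phi_\Gamma(f)+|S\setminus\Gamma|.$$

Letting $\varepsilon\downarrow0$ completes the proof. □

## 5. Examples

**Example 5.1** *(Powers of the hinge).* For $k(z)=\min\{1,[1-z]_+^p\}$ with $p\ge1$, the area is $1/(p+1)$. Under (B),

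$$\frac K{|\Gamma|}\longrightarrow\max\Big\{1,\frac3{p+1}\Big\}.$$

The ramp loss needs 50% more samples than it has support vectors. The exponent $p=2$ is the smallest for which the relative excess vanishes.

**Example 5.2** *(The synthetic data of [1]).* Consider an i.i.d. Gaussian version of Examples 5.1 and 5.2 of [1]. The two classes are equally likely, with means $\pm(0.5,-3)$ and covariance $\operatorname{diag}(0.2,3)$. Labels are flipped independently with a fixed probability below $1/2$.

Conditions (A1), (A2) and (B) hold, with $2q\approx0.0622$ and $q_+'=-q_-'>0$. The global minimizer has about $0.23\,\eta^{-1/3}m^{2/3}$ support vectors. For every $\eta$, retraining on them collapses with positive limiting probability, even when no label is flipped. This probability tends to zero as $\eta\downarrow0$.

**Example 5.3** *(Unbalanced classes).* Let $n=1$, and let class $y$ be normal with mean $y$ and variance 1. Suppose that $\mathbb P(y=-1)/\mathbb P(y=1)>e^2$. The Bayes threshold then exceeds 1, so $q_+'<0$. The limiting probability of collapse now tends to one as $\eta\downarrow0$.

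## 6. Conclusion

Under (B), the area under a truncated convex loss determines how many samples per support vector are needed to keep the solution globally optimal. The threshold area is $1/3$, which is the area of the truncated squared hinge loss. For $L_{ts}$-SVM, sufficiency of the support vectors remains random in the limit, and $O_P(m^{1/3})$ further samples restore it.

These results concern global minimizers. The $L_{ts}$ solution always remains a local minimizer on its support vectors, so the representation formula of [1] is unaffected, and we make no claim about the point reached by a particular algorithm. We have no closed form for $\pi_\eta$. For $A<1/3$ we proved $K\sim|\Gamma|$, but not exact equality. The exact constant when (B) fails, and the kernel case, remain open.
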